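# A short proof that coherent sets of gambles form an information algebra in general possibility spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kohlas, Casanova and Zaffalon showed that the coherent sets of gambles on an arbitrary possibility space, together with the set of all gambles, form a domain-free information algebra. The questions may be any family of partitions that is closed under joins and contains the finest partition. We give a shorter, self-contained proof. The two substantial axioms, previously proved by separate arguments, are both special cases of one elementary interpolation lemma. The same lemma yields the labeled algebra and, for commuting partitions, the commutation of the extraction operators.

**Keywords:** desirability, information algebras, interpolation, conditional independence, coherence.

## 1. Introduction and Overview

Miranda and Zaffalon [10] observed that their results on the compatibility of coherent sets of gambles belong to the theory of information algebras (see [5]). Casanova, Kohlas and Zaffalon [2] constructed the corresponding algebra for product spaces. In [7] the same authors extended it to arbitrary spaces, with questions modelled by partitions. The main result of [7] is that combination and extraction satisfy the axioms of a domain-free information algebra. Here we give a simpler proof of that result, in the same generality (Theorem 6).

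Only two axioms require real work.

- For the *existential quantifier* axiom, [7] refers to the proof of [2, Theorem 1]. That proof first shows that two combinations are contradictory simultaneously. It then treats the coherent case in a second argument, using the fact that measurable gambles can be subtracted.
- The *extraction* axiom, for partitions $x,y,z$, is proved separately in [7, Theorem 13]. A gamble is replaced by its supremum over the blocks of $y\vee z$. The result is then shown to be $z$-measurable by comparing the blocks of $x\vee z$, $y\vee z$ and $z$.

The ideas of subtracting and of taking blockwise suprema come from these proofs. We make three changes. First, the supremum is taken over the blocks of $z$, so there is no measurability to prove. Second, both axioms are read off a single inclusion (Lemma 5). Third, a contradiction is treated as the derivation of the zero gamble, which is measurable for every question and so is covered by the same computation. Our comparison is with the arXiv versions of [2] and [7], which contain the simplest proofs known to us. We have not compared with the later accounts [1, 3].

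Interpolation has been linked to information algebras before. Kohlas and Stärk [8] showed that a compact consequence operator with an interpolation property and a deduction property induces an information algebra. Lemma 5 has the form of the *Maehara interpolation property* of algebraic logic, which is known to merge two properties of this kind (see [9, Theorem 29]). None of the results just mentioned is used in our proofs.

Sections 2 and 3 contain the preliminaries, and Section 4 states the interpolation lemma and the main theorem. Sections 5 and 6 draw the consequences for the labeled algebra and for commuting partitions. The proofs are in Appendix A.

## 2. Desirability

Let $\Omega$ be a non-empty set. A *gamble* is a bounded real function on $\Omega$. We write $\mathcal L$ for the space of gambles, ordered pointwise, and $\mathcal L^+$ for the set of gambles $f\ge 0$ with $f\ne0$. For $\mathcal K\subseteq\mathcal L$, let $\operatorname{posi}(\mathcal K)$ be the set of non-empty finite linear combinations of elements of $\mathcal K$ with positive coefficients. The *natural extension* of $\mathcal K$ is $\mathcal E(\mathcal K):=\operatorname{posi}(\mathcal K\cup\mathcal L^+)$ (see [11]).

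**Definition 1 (Coherent set of gambles).** A set $\mathcal D\subseteq\mathcal L$ is *coherent* if it contains $\mathcal L^+$, does not contain $0$, and is closed under addition and under multiplication by positive numbers.

Let $\Phi$ consist of the coherent sets and of $\mathcal L$ itself. This family is closed under intersections. Hence every $\mathcal K\subseteq\mathcal L$ lies in a smallest member $\mathcal C(\mathcal K)$ of $\Phi$, and $\mathcal C$ is a closure operator. We use three immediate facts.

- **F1.** If $\mathcal D\in\Phi$, $g\in\mathcal D$ and $f\ge g$, then $f\in\mathcal D$, because $f-g\in\mathcal L^+\cup\{0\}$.
- **F2.** $\mathcal E(\mathcal K)\subseteq\mathcal C(\mathcal K)$. Equality holds if $0\notin\mathcal E(\mathcal K)$, because $\mathcal E(\mathcal K)$ is then coherent.
- **F3.** $\mathcal C(\mathcal C(\mathcal K_1)\cup\mathcal K_2)=\mathcal C(\mathcal K_1\cup\mathcal K_2)$, because each side is the smallest member of $\Phi$ containing $\mathcal K_1$ and $\mathcal K_2$.

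## 3. Structure of Questions and Possibilities

A *question* is a partition $x$ of $\Omega$, with equivalence relation $\equiv_x$. We write $x\le y$ if $y$ is finer than $x$. The join $x\vee y$ is the partition whose equivalence relation is the intersection of $\equiv_x$ and $\equiv_y$. The partition into singletons is denoted by $\top$.

A gamble is *$x$-measurable* if it is constant on each block of $x$. These gambles form a linear space $\mathcal L_x$. We have $\mathcal L_\top=\mathcal L$, and $\mathcal L_x\subseteq\mathcal L_y$ whenever $x\le y$.

**Definition 2 (Conditionally independent partitions).** We write $x\perp y\mid z$ if, whenever $\omega\equiv_z\omega'$, there is an $\omega''$ with
$$\omega\equiv_{x\vee z}\omega''\equiv_{y\vee z}\omega'.$$

This is the relation of [6, 7]. It says that if a block of $x$ and a block of $y$ both meet a block of $z$, then the three have a common point. The definition involves $x$ and $y$ only through $x\vee z$ and $y\vee z$, so
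$$x\perp y\mid z\iff x\perp y\vee z\mid z\iff x\vee z\perp y\vee z\mid z. \tag{1}$$

A relation with the following four properties is called a *quasi-separoid* (see [6]).

**Lemma 3.** *For all partitions $x,y,y',z$:*

- **C1.** $x\perp y\mid y$;
- **C2.** *$x\perp y\mid z$ implies $y\perp x\mid z$;*
- **C3.** *$x\perp y\mid z$ and $y'\le y$ imply $x\perp y'\mid z$;*
- **C4.** *$x\perp y\mid z$ implies $x\perp y\vee z\mid z$.*

The next lemma is the only point at which conditional independence is applied to gambles.

**Lemma 4 (Sandwich).** *Let $x\perp y\mid z$. If $g\in\mathcal L_x$, $u\in\mathcal L_y$ and $g\le u$, then there is a $k\in\mathcal L_z$ with $g\le k\le u$.*

## 4. Information Algebra of Coherent Sets of Gambles

For $\mathcal D,\mathcal D_1,\mathcal D_2\in\Phi$ and any partition $x$, the two operations of [7] are:

1. *Combination:* $\mathcal D_1\cdot\mathcal D_2:=\mathcal C(\mathcal D_1\cup\mathcal D_2)$.
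2. *Extraction:* $\epsilon_x(\mathcal D):=\mathcal C(\mathcal D\cap\mathcal L_x)$.

Note that $\epsilon_x(\mathcal D)\subseteq\mathcal D$. We put $\mathbf 0:=\mathcal L$ and $\mathbf 1:=\mathcal L^+$, and call $x$ a *support* of $\mathcal D$ if $\epsilon_x(\mathcal D)=\mathcal D$.

The key lemma concerns $y$-measurable conclusions drawn in the presence of $y$-measurable assumptions $\mathcal K$. For such conclusions, the $x$-measurable part of $\mathcal D$ can be replaced by its $z$-measurable part. No consistency assumption is made on $\mathcal D$ or $\mathcal K$.

**Lemma 5 (Interpolation).** *Let $x\perp y\mid z$, $\mathcal D\in\Phi$ and $\mathcal K\subseteq\mathcal L_y$. Then*
$$\mathcal C\big((\mathcal D\cap\mathcal L_x)\cup\mathcal K\big)\cap\mathcal L_y\ \subseteq\ \mathcal C\big((\mathcal D\cap\mathcal L_z)\cup\mathcal K\big).$$

In the theorem below, item 3(c) is the case $x=\top$, $y=z$ of this lemma, and item 4 is the case $\mathcal K=\emptyset$.

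**Theorem 6 (Kohlas, Casanova and Zaffalon [7]).** *Let $Q$ be a set of partitions of $\Omega$ that is closed under joins and contains $\top$. Then $\Phi$ is a domain-free information algebra over $Q$. That is, for all $\mathcal D,\mathcal D_1,\mathcal D_2\in\Phi$ and $x,y,z\in Q$:*

1. Semigroup: *$(\Phi,\cdot)$ is a commutative idempotent semigroup with null element $\mathbf 0$ and unit $\mathbf 1$.*
2. Quasi-separoid: *$(Q,\le)$ is a join semilattice, and $\perp$ satisfies C1–C4.*
3. Existential quantifier:
   - (a) $\epsilon_x(\mathbf 0)=\mathbf 0$;
   - (b) $\epsilon_x(\mathcal D)\cdot\mathcal D=\mathcal D$;
   - (c) $\epsilon_x(\epsilon_x(\mathcal D_1)\cdot\mathcal D_2)=\epsilon_x(\mathcal D_1)\cdot\epsilon_x(\mathcal D_2)$.
4. Extraction: *if $x\vee z\perp y\vee z\mid z$ and $x$ is a support of $\mathcal D$, then $\epsilon_{y\vee z}(\mathcal D)=\epsilon_{y\vee z}(\epsilon_z(\mathcal D))$.*
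5. Support: *$\mathcal D$ has a support in $Q$. If $x$ is a support of $\mathcal D$ and $y\ge x$, then $y$ is one too.*

The hypothesis $\top\in Q$ is used only for the existence of a support. All the other statements hold for any set of partitions closed under joins.

The following two laws, which are [7, Theorem 16], also come from Lemma 5.

**Corollary 7.** *Let $x\perp y\mid z$, and let $\mathcal D_1,\mathcal D_2\in\Phi$ have supports $x$ and $y$ respectively. Then*

1. $\epsilon_y(\mathcal D_1)=\epsilon_y(\epsilon_z(\mathcal D_1))$;
2. $\epsilon_z(\mathcal D_1\cdot\mathcal D_2)=\epsilon_z(\mathcal D_1)\cdot\epsilon_z(\mathcal D_2)$.

## 5. Labeled Information Algebras

Let $Q$ be a non-empty set of partitions closed under joins, not necessarily containing $\top$. Let $\Psi$ be the set of pairs $(\mathcal D,x)$ in which $x\in Q$ is a support of $\mathcal D\in\Phi$. Following [5, 7], define labeling, combination and transport to $y\in Q$ by
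$$d(\mathcal D,x):=x,\qquad(\mathcal D_1,x)\cdot(\mathcal D_2,y):=(\mathcal D_1\cdot\mathcal D_2,\,x\vee y),\qquad t_y(\mathcal D,x):=(\epsilon_y(\mathcal D),y).$$

**Theorem 8 (see [7, Section 6]).** *The set $\Psi$ is closed under combination and transport, contains $(\mathbf 0,x)$ and $(\mathbf 1,x)$ for all $x\in Q$, and is a labeled information algebra. That is, for $x,y,z\in Q$ and $\phi,\psi\in\Psi$ with $d(\phi)=x$ and $d(\psi)=y$:*

1. Semigroup: *$(\Psi,\cdot)$ is a commutative semigroup.*
2. Quasi-separoid: *$(Q,\le)$ is a join semilattice, and $\perp$ satisfies C1–C4.*
3. Labeling: *$d(\phi\cdot\psi)=x\vee y$ and $d(t_y(\phi))=y$.*
4. Unit and null:
   - (a) *$(\mathbf 1,x)\cdot(\mathbf 1,y)=(\mathbf 1,x\vee y)$, $\ \phi\cdot(\mathbf 1,x)=\phi$ and $\phi\cdot(\mathbf 0,x)=(\mathbf 0,x)$;*
   - (b) *$t_y(\phi)=(\mathbf 0,y)$ if and only if $\phi=(\mathbf 0,x)$;*
   - (c) $\phi\cdot(\mathbf 1,y)=t_{x\vee y}(\phi)$.
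5. Transport: *$x\perp y\mid z$ implies $t_y(\phi)=t_y(t_z(\phi))$.*
6. Combination: *$x\perp y\mid z$ implies $t_z(\phi\cdot\psi)=t_z(\phi)\cdot t_z(\psi)$.*
7. Identity: $t_x(\phi)=\phi$.
8. Idempotency: *$y\le x$ implies $t_y(\phi)\cdot\phi=\phi$.*

## 6. Commutative Extractors

Two partitions $x$ and $y$ *commute* if the relation "$\omega\equiv_x\omega''\equiv_y\omega'$ for some $\omega''$" between $\omega$ and $\omega'$ is an equivalence relation. It is then the smallest equivalence relation containing $\equiv_x$ and $\equiv_y$, so its partition is the meet $x\wedge y$. The partitions of a product space given by sets of coordinates commute pairwise, so the next result covers the setting of [2].

**Proposition 9 (see [7, Section 7]).** *If $x$ and $y$ commute, then $\epsilon_y\circ\epsilon_x=\epsilon_x\circ\epsilon_y=\epsilon_{x\wedge y}$.*

## 7. Conclusions

The information algebra of coherent sets of gambles rests on one observation. If $f\ge g+h$, where $g$ is $x$-measurable, $f$ and $h$ are $y$-measurable, and $x\perp y\mid z$, then $g$ can be raised to a $z$-measurable gamble without spoiling the inequality. The rest of the proof is elementary manipulation of a closure operator.

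We have not revisited the further results of [7] on intersections and atoms. The axioms do not depend on them, and the atomisticity of $\Phi$ comes from the description of coherent sets as intersections of maximal ones in [4].

## Appendix A. Proofs

The first four proofs make up the whole proof of the main theorem.

**Proof of Lemma 3.** In Definition 2, take $\omega''=\omega$ for C1, and exchange $\omega$ and $\omega'$ for C2. For C3 keep the same $\omega''$, since $y'\vee z\le y\vee z$. C4 is part of (1). ∎

**Proof of Lemma 4.** Put $k(\omega'):=\sup\{g(\omega):\omega\equiv_z\omega'\}$. Then $k\in\mathcal L_z$ and $g\le k$. If $\omega\equiv_z\omega'$, the point $\omega''$ of Definition 2 gives
$$g(\omega)=g(\omega'')\le u(\omega'')=u(\omega').$$
Taking the supremum over $\omega$ yields $k\le u$. ∎

**Proof of Lemma 5.** Put $\mathcal A:=(\mathcal D\cap\mathcal L_x)\cup\mathcal K$, and let $\mathcal R$ be the right-hand side. We first show that
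$$\mathcal E(\mathcal A)\cap\mathcal L_y\subseteq\mathcal R. \tag{2}$$
Let $f\in\mathcal L_y$ be a positive combination of gambles from $\mathcal D\cap\mathcal L_x$, $\mathcal K$ and $\mathcal L^+$. If no term comes from $\mathcal D\cap\mathcal L_x$, then $f\in\mathcal E(\mathcal K)\subseteq\mathcal R$. Otherwise, collecting terms,
$$f\ge g+h\quad\text{with}\quad g\in\mathcal D\cap\mathcal L_x,\quad h\in\operatorname{posi}(\mathcal K)\cup\{0\}.$$
Since $f-h\in\mathcal L_y$, Lemma 4 gives a $k\in\mathcal L_z$ with $g\le k\le f-h$. By F1, the first inequality gives $k\in\mathcal D\cap\mathcal L_z$, so $k+h\in\mathcal R$. By F1 again, the second gives $f\in\mathcal R$. This proves (2).

If $0\notin\mathcal E(\mathcal A)$, then (2) is the claim, by F2. If $0\in\mathcal E(\mathcal A)$, then (2) gives $0\in\mathcal R$, so $\mathcal R=\mathcal L$. ∎

**Proof of Theorem 6.** Combination is the join in the lattice $(\Phi,\subseteq)$, whose greatest element is $\mathbf 0$ and whose least is $\mathbf 1$. This gives item 1, and item 2 is Lemma 3. Item 3(a) holds because $\epsilon_x(\mathbf 0)$ contains the zero gamble, and 3(b) because $\epsilon_x(\mathcal D)\subseteq\mathcal D$.

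*Item 3(c).* Put $\mathcal K:=\mathcal D_1\cap\mathcal L_x$. By F3,
$$\mathcal P:=\epsilon_x(\mathcal D_1)\cdot\mathcal D_2=\mathcal C(\mathcal D_2\cup\mathcal K),\qquad\mathcal R:=\epsilon_x(\mathcal D_1)\cdot\epsilon_x(\mathcal D_2)=\mathcal C\big((\mathcal D_2\cap\mathcal L_x)\cup\mathcal K\big).$$
We have
$$(\mathcal D_2\cap\mathcal L_x)\cup\mathcal K\ \subseteq\ \mathcal P\cap\mathcal L_x\ \subseteq\ \mathcal R.$$
The first inclusion is clear, and the second is Lemma 5 for $\top\perp x\mid x$, which holds by C1. Applying $\mathcal C$ gives $\epsilon_x(\mathcal P)=\mathcal R$.

*Item 4.* Put $w:=y\vee z$, so that $x\perp w\mid z$ by (1). As $\mathcal D=\mathcal C(\mathcal D\cap\mathcal L_x)$, Lemma 5 with $\mathcal K=\emptyset$ gives
$$\mathcal D\cap\mathcal L_w\subseteq\epsilon_z(\mathcal D)\subseteq\mathcal D.$$
So $\mathcal D$ and $\epsilon_z(\mathcal D)$ contain the same $w$-measurable gambles, and $\epsilon_w(\mathcal D)=\epsilon_w(\epsilon_z(\mathcal D))$.

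*Item 5.* Clearly $\top$ is a support of $\mathcal D$. If $x$ is a support and $y\ge x$, apply $\mathcal C$ to $\mathcal D\cap\mathcal L_x\subseteq\mathcal D\cap\mathcal L_y\subseteq\mathcal D$. ∎

**Proof of Corollary 7.** The proof of item 4 above uses only $x\perp w\mid z$. Taking $w=y$ gives the first identity.

For the second, apply Lemma 5 to $x\perp y\vee z\mid z$, with $\mathcal D=\mathcal D_1$ and $\mathcal K=\mathcal D_2\cap\mathcal L_y$. By F3 this gives
$$(\mathcal D_1\cdot\mathcal D_2)\cap\mathcal L_{y\vee z}\ \subseteq\ \epsilon_z(\mathcal D_1)\cdot\mathcal D_2\ \subseteq\ \mathcal D_1\cdot\mathcal D_2.$$
So $\mathcal D_1\cdot\mathcal D_2$ and $\epsilon_z(\mathcal D_1)\cdot\mathcal D_2$ contain the same $z$-measurable gambles. Now apply $\epsilon_z$ to both and use item 3(c) of Theorem 6. ∎

**Proof of Theorem 8.** If $\mathcal K\subseteq\mathcal L_x$, then $x$ is a support of $\mathcal C(\mathcal K)$, because $\mathcal K\subseteq\mathcal C(\mathcal K)\cap\mathcal L_x\subseteq\mathcal C(\mathcal K)$. Hence $y$ is a support of $\epsilon_y(\mathcal D)$, and every partition is a support of $\mathbf 0=\mathcal C(\{0\})$ and of $\mathbf 1=\mathcal C(\emptyset)$. If $\mathcal D_1$ and $\mathcal D_2$ have supports $x$ and $y$, then $x\vee y$ is a support of
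$$\mathcal D_1\cdot\mathcal D_2=\mathcal C\big((\mathcal D_1\cap\mathcal L_x)\cup(\mathcal D_2\cap\mathcal L_y)\big).$$
This proves the closure statements.

Items 3 and 7 hold by definition. Items 1, 2 and 4(a) follow from items 1 and 2 of Theorem 6. Items 4(b) and 8 follow from $\epsilon_y(\mathbf 0)=\mathbf 0$ and $\epsilon_y(\mathcal D)\subseteq\mathcal D$. Item 4(c) holds because a partition finer than a support is a support. Items 5 and 6 are Corollary 7. ∎

**Proof of Proposition 9.** Put $z:=x\wedge y$. Then $x\vee z=x$ and $y\vee z=y$, so the description of $\equiv_z$ in Section 6 shows that $x\perp y\mid z$. For $\mathcal D\in\Phi$,
$$\mathcal D\cap\mathcal L_z\ \subseteq\ \epsilon_x(\mathcal D)\cap\mathcal L_y\ \subseteq\ \epsilon_z(\mathcal D).$$
The first inclusion holds since $z\le x,y$, and the second is Lemma 5 with $\mathcal K=\emptyset$. Applying $\mathcal C$ gives $\epsilon_y(\epsilon_x(\mathcal D))=\epsilon_z(\mathcal D)$. By C2, the same holds with $x$ and $y$ exchanged. ∎
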